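# The Price of Double Robustness without the Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite horizon doubly robust estimator of Tang et al. (2019) takes a state density ratio and a state value function, and is consistent if one of them is exact. It also uses the behavior policy, although with a known reward function neither input needs that policy when used alone. We determine the cost of removing it. With $S$ states, a target policy that randomizes over $K$ actions, and $n$ transitions, the minimax error of doubly robust estimation is of order

$$\min\Big\{1,\ \frac1{\sqrt N}+\frac{S^{1-1/(2K)}\min(N,S)^{1/(4K)}}{N}\Big\},\qquad N=(1-\gamma)n,$$

uniformly in $n$, $S$ and the discount $\gamma$. Double robustness is therefore possible exactly when $N\gg S^{1-1/(4K-1)}$. A new estimator attains this rate. We also show that the product form of the bias cannot be recovered at any polynomially sublinear sample size.

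## 1 Introduction

The reward of a target policy can be read from either of two functions of the state: its value function, or the ratio between its state visitation and that of the behavior policy (Liu et al., 2018). Tang et al. (2019) add the two resulting estimators and subtract a *bridge* term. The bias of the combination is the product of the two input errors, and its variance bound does not involve the number of states.

The bridge term requires the action probabilities of the behavior policy, which logged data often omit. Other doubly robust methods avoid this requirement by asking for richer inputs, namely a state-action ratio and a $Q$-function (Kallus and Uehara, 2022; Uehara et al., 2020). We ask whether one can keep the inputs of Tang et al. and drop the behavior policy. This seems plausible, since each input alone yields an estimator that does not use that policy. The only missing information is which input to trust.

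We show that this single bit has a polynomial price in the number of states, and we compute the price up to constants. Its exponent depends on how many actions the target policy uses.

| Target policy | Consistency requires and follows from | Error $O(N^{-1/2})$ requires and follows from |
|---|---|---|
| deterministic | $N\gg S^{2/3}$ | $N\gtrsim S^{3/2}$ |
| two actions | $N\gg S^{6/7}$ | $N\gtrsim S^{7/4}$ |
| $K$ actions | $N\gg S^{1-1/(4K-1)}$ | $N\gtrsim S^{2-1/(2K)}$ |

On an unrestricted state space, no estimator is uniformly doubly robust. On a finite one, double robustness becomes possible while most states are still unvisited.

The exponents have an algebraic source. After clearing denominators, the Bellman equation at a state is a polynomial equation of degree $K$ in the law of the data at that state. Any nonzero, nonnegative polynomial that vanishes on its solutions has degree at least $2K$. By convex duality, an exact value function and a wrong one can therefore look identical at states visited fewer than $2K$ times. We arrange that the density ratio is exact in precisely the instances where the value function is wrong.

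## 2 Background

**Infinite Horizon Off-Policy Estimation.** Consider an MDP with at most $S\ge5$ states, $A\ge2$ actions, initial distribution $\mu_0$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. The target policy $\pi$ is known and gives positive probability to at most $K\le A$ actions at each state. Its mean reward $r^\pi(s)\in[-1,1]$ is known. The transitions and the behavior policy $\pi_0$ are unknown.

Let $\mathcal P^\pi$ be the transition operator of $\pi$, and let $d_\pi,d_{\pi_0}$ be the normalized discounted state visitations. We discard states with $d_{\pi_0}(s)=0$ and put $w=d_\pi/d_{\pi_0}$. The goal is to estimate $R^\pi=\mathbb E_{d_\pi}[r^\pi]$. Every function $f$ of the state satisfies

$$\mathbb E_{d_\pi}[f-\gamma\mathcal P^\pi f]=(1-\gamma)\mathbb E_{\mu_0}[f].\tag{1}$$

As in the variance analysis of Tang et al., the data are $n$ states $s_0^{(i)}\sim\mu_0$ and $n$ transitions $(s_i,a_i,s_i')$ with $s_i\sim d_{\pi_0}$ and $a_i\sim\pi_0(\cdot|s_i)$, all independent. We write

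$$N=n/H,\qquad M=\min(N,S),$$

and assume $N\ge1$.

**Estimation via One Function.** We are given fixed functions $\hat w$ and $\hat V$, with errors

$$\varepsilon_{\hat w}=w-\hat w,\qquad \varepsilon_{\hat V}=\hat V-r^\pi-\gamma\mathcal P^\pi\hat V.$$

Each defines an estimator that does not involve $\pi_0$:

$$\hat R_{\rm SIS}=\frac1n\sum_i\hat w(s_i)r^\pi(s_i),\qquad \hat R_{\rm VAL}=\frac{1-\gamma}n\sum_i\hat V(s_0^{(i)}).$$

Their absolute biases are at most $\|\varepsilon_{\hat w}\|_\infty$ and $\|\varepsilon_{\hat V}\|_\infty$, respectively.

**Estimation via Both Functions.** With constant normalization, the estimator of Tang et al. is

$$\hat R_{\rm SIS}+\hat R_{\rm VAL}-\frac1n\sum_i\hat w(s_i)\Big(\hat V(s_i)-\gamma\frac{\pi(a_i|s_i)}{\pi_0(a_i|s_i)}\hat V(s_i')\Big).\tag{2}$$

By (1), its bias is $\mathbb E_{d_{\pi_0}}[\varepsilon_{\hat w}\varepsilon_{\hat V}]$.

**Minimax Risk.** Fix $0<\kappa<1/A$ and $C\ge2$. An *instance* consists of an MDP, the two policies and the two inputs, subject to

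$$\pi_0(a|s)\ge\kappa,\qquad 1/C\le w\le C,\qquad 0\le\hat w\le C,\qquad |\hat V|\le H.$$

An estimator may use the data, $(\pi,r^\pi,\hat w,\hat V)$, all the parameters above, and independent randomness. For $\delta\in[0,1]$, define

$$\mathfrak R_\delta=\inf_{\hat R}\ \sup\Big\{\mathbb E|\hat R-R^\pi|:\ \varepsilon_{\hat w}\equiv0\ \text{ or }\ \|\varepsilon_{\hat V}\|_\infty\le\delta\Big\}.$$

Thus $\mathfrak R_0$ is the best error of a doubly robust estimator. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $A,\kappa,C$.

## 3 Doubly Robust Estimation without the Behavior Policy

### 3.1 The Minimax Rate

If $\pi_0$ were known, (2) would have error $O(H/\sqrt n)$. If we knew which input is exact, the error would be $O(1/\sqrt n)$. Neither bound involves $S$. Without these two pieces of information, the rate is

$$\psi=\frac1{\sqrt N}+\frac SN\Big(\frac{\sqrt M}S\Big)^{1/(2K)}.$$

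**Theorem 1 (Price of Double Robustness).** *We have $\mathfrak R_0\asymp\min\{1,\psi\}$.*

*The lower bound also holds when $\mu_0$ is known and the data are $\lceil N\rceil$ complete trajectories. It holds for every fixed state-independent $\pi$ with exactly $K$ actions in its support, with a constant that may also depend on $\pi$.*

Equivalently, the number of transitions necessary and sufficient for a small error $\epsilon$ is

$$n\asymp H\left(\frac1{\epsilon^2}+\min\Big\{\frac{S^{1-1/(4K)}}{\epsilon},\ \frac{S^{1-1/(4K-1)}}{\epsilon^{4K/(4K-1)}}\Big\}\right).$$

### 3.2 An Optimal Estimator

We apply the doubly robust correction at the states where it can be computed without $\pi_0$. We then estimate how much the omitted corrections could matter.

Give each transition the normalized temporal difference error

$$\zeta=(1-\gamma)\big(r^\pi(s)+\gamma\hat V(s')-\hat V(s)\big)\in[-2,2].$$

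Within a subsample specified below, let $n_s$ and $n_{s,a}$ be the visit counts. Let $\zeta_{s,a,1},\zeta_{s,a,2},\dots$ be the errors observed at $(s,a)$, and let $\bar\zeta_{s,a}$ be their average. Call $s$ *complete* if every action in the support of $\pi(\cdot|s)$ has been seen there, and *twice complete* if every such action has been seen at least twice. Define

$$\hat R_{\rm c}=\hat R_{\rm VAL}+\frac2N\sum_{s\text{ complete}}n_s\,\hat w(s)\sum_a\pi(a|s)\bar\zeta_{s,a},$$

$$U=\sum_{s\text{ twice complete}}\Big(\sum_a\pi(a|s)\zeta_{s,a,1}\Big)\Big(\sum_a\pi(a|s)\zeta_{s,a,2}\Big),$$

$$\Delta(u)=\frac{10CK}{\kappa^2}\,\frac SN\Big(\frac{\max(u,0)}S\Big)^{1/(2K)}.$$

> **Algorithm 1.**
> 1. Draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, return $0$. Otherwise compute $\hat R_{\rm c}$ and $U$ from the first $n'$ transitions.
> 2. Compute $\hat v=n^{-1}\sum_{i\le n}\pi(a_i|s_i)\zeta_i^2$. If $\hat v>10C/H$, select $\hat R_{\rm SIS}$.
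> 3. Otherwise select the point of $I=[\hat R_{\rm c}-\Delta(U),\,\hat R_{\rm c}+\Delta(U)]$ nearest to $\hat R_{\rm SIS}$.
> 4. Clip the selected value to $[-1,1]$ and return it.

If $\hat V$ is exact, $I$ is a short interval near $R^\pi$. If $\hat w$ is exact, $I$ is wide enough to reach nearly to $R^\pi$, so the projection does little harm to $\hat R_{\rm SIS}$. Step 2 gives the sharp dependence on the horizon.

**Theorem 2 (Error Analysis).** *On every instance, the output $\hat R$ of Algorithm 1 satisfies*

$$\mathbb E|\hat R-R^\pi|\lesssim\psi+H\|\varepsilon_{\hat w}\|_\infty.\tag{3}$$

*If $\|\varepsilon_{\hat V}\|_\infty\le\delta\le1$, it also satisfies*

$$\mathbb E|\hat R-R^\pi|\lesssim\psi+\delta+\frac SN\Big(\frac{M\delta^2}S\Big)^{1/(2K)}.\tag{4}$$

## 4 Double Robustness and Primal-Dual Asymmetry

Tang et al. identify their estimator with a Lagrangian in which the value function is the primal variable and the state density is the dual variable. The two errors enter its bias symmetrically. They do not enter (3) and (4) symmetrically, and the next theorem shows that this is unavoidable.

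**Theorem 3 (Inexact Inputs).** *Fix $\gamma$ and $\iota\in(0,1)$, and allow constants to depend on both. Let $N\le S$.*

*I) For $\delta\in[0,1]$, put $\chi_\delta=(S/N)^{1-1/(2K)}(\delta+N^{-1/4})^{1/K}$. Then*

$$\min\{1,N^{-\iota}\chi_\delta\}\ \lesssim\ \mathfrak R_\delta\ \lesssim\ \min\{1,\chi_\delta\}.$$

*Algorithm 1 attains the upper bound without knowing $\delta$.*

*II) Suppose $N\le S^{1-\iota}$ and $\epsilon,\delta\in(0,1]$. Over the instances satisfying both $\|\varepsilon_{\hat w}\|_\infty\le\epsilon$ and $\|\varepsilon_{\hat V}\|_\infty\le\delta$, every estimator has worst-case expected error $\gtrsim\min\{\epsilon,\delta\}$, even if it knows $\epsilon$ and $\delta$.*

To see the asymmetry, let $S\to\infty$ with $S^{1-1/(4K-1)}\ll N\le S^{1-\iota}$.

- Under the guarantee "the ratio is within $\epsilon$, or the value function is exact", Theorem 2 gives error $O(\epsilon)+o(1)$.
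- Under the guarantee "the ratio is exact, or the Bellman residual is within $\delta$", Part I with $\iota/4$ gives a limiting error of at least a positive constant. That constant is the same for every fixed $\delta>0$.

Part II says that the product $\epsilon\delta$ of Tang et al. becomes a minimum. The better of $\hat R_{\rm SIS}$ and $\hat R_{\rm VAL}$ already attains that minimum, up to $O(n^{-1/2})$.

## 5 Related Work

**Unknown Behavior Policies.** Hanna et al. (2019) and Chen et al. (2020) estimate the behavior policy and substitute it into importance weights. Nachum et al. (2019) learn a state-action ratio directly. Kallus and Uehara (2022), Uehara et al. (2020) and van der Laan and Kallus (2026) combine such a ratio with a $Q$-function. These guarantees do not apply to our inputs, because converting a state ratio into a state-action ratio requires $\pi_0$.

**Lower Bounds.** Robins and Ritov (1997) showed that unknown propensities obstruct uniform estimation when covariates are unrestricted. Zeng et al. (2024) prove a lower bound of order $S/(n\log n)$ on the root mean squared error for treatment effects with $S$ discrete covariate values. Neither work supplies a pair of inputs of which one is exact. Theorem 1 shows that such a pair lowers the power of $S$ but does not remove it. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) establish optimality of product biases for other functionals, with nuisance estimates that suffice to compute the correction term. Jia et al. (2024) prove hardness of policy evaluation under value realizability alone.

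**Distribution Testing.** The closest techniques come from this area. Hiding rare elements among frequent ones appears in closeness testing (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). Canonne et al. (2018) combine it with a quartic statistic and matched moments to test conditional independence. Our thresholds $S^{2/3}$ and $S^{6/7}$ for $K=1,2$ are the ones found in those two testing problems. Canonne et al. (2022) quantify the cost of an inexact null hypothesis. We also use Poisson moment matching as in Wu and Yang (2016). Our additions are the analysis of the Bellman equation for every $K$, the construction that keeps the ratio exact, and an estimator that avoids the $\sqrt S/\epsilon^2$ cost of testing.

Algorithm 1 borrows double sampling from Baird (1995), limited translation from Efron and Morris (1971), and a total variance argument as in Azar et al. (2013).

## 6 Example

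All our lower bounds use one MDP shape. A root state leads to a random *context*. The action at the context determines the law of an outcome $y\in\{-1,+1\}$, which is an absorbing state with reward $y$. All other rewards are zero. Actions have no effect at the root or at the outcomes, and $\pi_0$ is uniform there. The inputs are

$$\hat w\equiv1,\qquad \hat V(y)=yH,\qquad \hat V=0\ \text{ elsewhere}.$$

Then $R^\pi=\gamma^2\mathbb E_\pi[y]$. The ratio is exact if and only if $\mathbb E_\pi[y]=\mathbb E_{\pi_0}[y]$. The value function is exact if and only if $\mathbb E_\pi[y\mid s]=0$ at every context $s$.

**A Pair of Instances.** Let contexts be uniform, let there be two actions, and let $\pi$ always choose action 1. Action 2 has mean outcome $1/2$ everywhere.

| Instance | Contexts | $\pi_0(1\mid s)$ | Mean outcome of action 1 |
|---|---|---|---|
| First | all | $1/2$ | $0$ |
| Second | a hidden half | $1/4$ | $3/4$ |
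| Second | the other half | $3/4$ | $-1/4$ |

Both instances have $\mathbb E_{\pi_0}[y]=1/4$. In the first, $\hat V$ is exact and $R^\pi=0$. In the second, $\hat w$ is exact and $R^\pi=\gamma^2/4$. Averaged over the hidden half, one visit to a context has the same law in both. The appendix extends this agreement to $2K-1$ visits, and adds frequently visited contexts that mask the remaining evidence.

## 7 Conclusion

The behavior policy cannot be removed from the estimator of Tang et al. without a polynomial cost in the number of states. Theorem 1 gives that cost up to constants, jointly in the sample size, the number of states and the horizon. Our upper bounds assume independent transitions, and we have not optimized their dependence on the number of actions. For inexact inputs, the discount is fixed and a factor $N^{\iota}$, with $\iota>0$ arbitrary, separates the two bounds.

## References

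- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Baird (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Balakrishnan, Kennedy and Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Batu, Fortnow, Rubinfeld, Smith and White (2013). Testing closeness of discrete distributions. *Journal of the ACM*.
- Canonne, Diakonikolas, Kane and Stewart (2018). Testing conditional independence of discrete distributions. *STOC*.
- Canonne, Jain, Kamath and Li (2022). The price of tolerance in distribution testing. *COLT*.
- Chan, Diakonikolas, Valiant and Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Chen, Wang, Hang, Ge and Zha (2020). Infinite-horizon off-policy policy evaluation with multiple behavior policies. *ICLR*.
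- Efron and Morris (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *JASA*.
- Hanna, Niekum and Stone (2019). Importance sampling policy evaluation with an estimated behavior policy. *ICML*.
- Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Jin and Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kallus and Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*.
- Liu, Li, Tang and Zhou (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Nachum, Chow, Dai and Li (2019). DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. *NeurIPS*.
- Robins and Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
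- Tang, Feng, Li, Zhou and Liu (2019). Doubly robust bias reduction in infinite horizon off-policy estimation. arXiv:1910.07186.
- Uehara, Huang and Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- Valiant (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*.
- van der Laan and Kallus (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
- Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

# Appendix

## A Proof

### A.1 Proof of Theorem 2

Extend the transitions to an infinite independent sequence. Since $\Pr(n'>n)\le2/n$, ignoring the early return in Step 1 changes the risk by at most $4/n$. The counts $n_{s,a}$ are then independent Poisson variables with means $\lambda_s\pi_0(a|s)$, where $\lambda_s=nd_{\pi_0}(s)/2$. Given the counts, all next states are independent. Put

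$$\ell_s=\min(1,\lambda_s),\qquad \theta(s)=\sum_a\pi(a|s)\mathbb E[\zeta\mid s,a],\qquad v(s)=\sum_a\pi(a|s)\mathbb E[\zeta^2\mid s,a],$$

and $\bar v=\mathbb E_{d_{\pi_0}}[v]$. Then $\theta=-\varepsilon_{\hat V}/H$ and $\theta^2\le v\le4$.

**Bias of the center.** Let $E_s$ be the event that $s$ is complete, and let $X_s=n_s\mathbf 1_{E_s}\sum_a\pi(a|s)\bar\zeta_{s,a}$. Its mean given the counts is $n_s\mathbf 1_{E_s}\theta(s)$. A union bound over the missing action gives

$$\mathbb E[n_s\mathbf 1_{E_s^c}]\le K\lambda_se^{-\kappa\lambda_s}\le K\ell_s/\kappa.$$

By (1), $R^\pi=\mathbb E\hat R_{\rm VAL}+(2/N)\sum_s\lambda_sw(s)\theta(s)$. Therefore

$$|\mathbb E\hat R_{\rm c}-R^\pi|\le\big|\mathbb E_{d_{\pi_0}}[\varepsilon_{\hat w}\varepsilon_{\hat V}]\big|+\frac{2CK}{\kappa N}\sum_s\ell_s|\theta(s)|.$$

Let $P_s$ be the probability that $s$ is twice complete, so that $\mathbb EU=\sum_sP_s\theta(s)^2$. Since $\Pr(\mathrm{Poisson}(x)\ge2)\ge\min(1,x)^2/6$,

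$$(\kappa^2\ell_s^2/6)^K\le P_s\le\ell_s.$$

Hölder's inequality and $(|\theta|/2)^{2K}\le\theta^2$ give

$$\sum_s\ell_s|\theta(s)|\le2S^{1-\frac1{2K}}\Big(\sum_s\ell_s^{2K}\theta(s)^2\Big)^{\frac1{2K}}\le\frac{2\sqrt6}\kappa S^{1-\frac1{2K}}(\mathbb EU)^{\frac1{2K}}.$$

As $4\sqrt6<10$, we obtain

$$|\mathbb E\hat R_{\rm c}-R^\pi|\le\big|\mathbb E_{d_{\pi_0}}[\varepsilon_{\hat w}\varepsilon_{\hat V}]\big|+\Delta(\mathbb EU).\tag{5}$$

**Fluctuations.** Write $n_s=n_{s,a}+Z$, where $Z$ is an independent Poisson variable with mean at most $\lambda_s$. We have $\mathbb E[1/n_{s,a};\,n_{s,a}\ge1]\le\min\{1,2/(\kappa\lambda_s)\}$. Expanding $n_s^2$ then gives

$$\mathbb E[n_s^2/n_{s,a};\,n_{s,a}\ge1]\le(3+2/\kappa)\lambda_s.$$

Hence the expected variance of $X_s$ given the counts is $\lesssim\lambda_sv(s)$. Also

$$\operatorname{Var}(n_s\mathbf 1_{E_s})\le\mathbb E(n_s\mathbf 1_{E_s}-\lambda_s)^2\le\lambda_s+K\lambda_s^2e^{-\kappa\lambda_s}\lesssim\lambda_s.$$

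Thus $\operatorname{Var}X_s\lesssim\lambda_sv(s)$, and independence across states gives $\operatorname{Var}\hat R_{\rm c}\lesssim1/n+n\bar v/N^2$.

Given the counts, the two factors in a summand of $U$ are independent. Each has second moment at most $v(s)$, so

$$\operatorname{Var}U\le\sum_s\ell_sv(s)^2\lesssim\min\{S,n\bar v\}.$$

Since $\Delta$ is increasing and concave on $[0,\infty)$, whenever $\bar v\le20C/(\kappa H)$ we have

$$\mathbb E|\hat R_{\rm c}-\mathbb E\hat R_{\rm c}|+\mathbb E\,\Delta(|U-\mathbb EU|)\lesssim\psi.\tag{6}$$

We will also use $|\Delta(U)-\Delta(\mathbb EU)|\le\Delta(|U-\mathbb EU|)$.

**The variance check.** We have $\kappa\bar v\le\mathbb E\hat v\le\bar v$ and $\operatorname{Var}\hat v\le4\mathbb E\hat v/n$. By Chebyshev's inequality:

- if $\mathbb E\hat v\le5C/H$, Step 2 selects $\hat R_{\rm SIS}$ with probability at most $1/N$;
- if $\mathbb E\hat v\ge20C/H$, it does so with probability at least $1-1/N$.

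Clipping never increases the error, and it bounds the error by $2$.

**Proof of (3).** We have $\mathbb E|\hat R_{\rm SIS}-R^\pi|\le\|\varepsilon_{\hat w}\|_\infty+C/\sqrt n$. This proves (3) when $\mathbb E\hat v\ge20C/H$.

Otherwise (6) applies. Projection is nonexpansive, so in both branches of the algorithm

$$|\hat R-R^\pi|\le|\hat R_{\rm SIS}-R^\pi|+\operatorname{dist}(R^\pi,I).$$

By (5) and $|\varepsilon_{\hat V}|\le2H$,

$$\operatorname{dist}(R^\pi,I)\le|\hat R_{\rm c}-\mathbb E\hat R_{\rm c}|+\Delta(|U-\mathbb EU|)+2H\|\varepsilon_{\hat w}\|_\infty.$$

Taking expectations proves (3).

**Proof of (4).** Put $\tilde r=\hat V-\gamma\mathcal P^\pi\hat V$, so that $|\tilde r|\le2$. Then

$$H^2v=\varepsilon_{\hat V}^2+\gamma^2\mathcal P^\pi\hat V^2-(\hat V-\tilde r)^2\le1+4H+\gamma\mathcal P^\pi\hat V^2-\hat V^2.$$

Applying (1) to $\hat V^2$ gives $\mathbb E_{d_\pi}[v]\le5/H$. Since $w\ge1/C$, we get $\bar v\le5C/H$. So (6) applies, and Step 3 is used except with probability $1/N$. In that step the error is at most $|\hat R_{\rm c}-R^\pi|+\Delta(U)$. By (5) and (6), the risk is $\lesssim\psi+\delta+\Delta(\mathbb EU)$. Finally,

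$$\mathbb EU\le\min(S,n)\,\delta^2/H^2\le M\delta^2.\qquad\blacksquare$$

### A.2 Polynomials and the Bellman Equation

Fix an action distribution $\pi$ with support $\{1,\dots,K\}$. Constants in the rest of the appendix may depend on $\pi$. Choosing it uniform on its support removes that dependence.

Describe a context by a positive vector $x=(x_{a,y})\in\mathbb R^{2A}$, proportional to the behavior probabilities of visiting it, taking action $a$ and reaching outcome $y$. Put

$$p_a=x_{a,+}+x_{a,-},\qquad m_a=x_{a,+}-x_{a,-},\qquad |x|=\sum_ap_a,$$

$$f(x)=\sum_{a\le K}\pi_a\frac{m_a}{p_a},\qquad g(x)=|x|f(x),\qquad h(x)=\sum_am_a.$$

The Bellman residual at this context is $-\gamma Hf(x)$. The functions $g$ and $h$ are its unnormalized contributions to $\mathbb E_\pi[y]$ and $\mathbb E_{\pi_0}[y]$. Both are at most $|x|$ in absolute value. Let

$$\Omega=\{x>0:\ |x|<1,\ p_a>\kappa|x|\text{ for all }a\},\qquad \Omega_t=\{x\in\Omega:|f(x)|\le t\}.$$

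These sets are stable under multiplication by scalars in $(0,1]$. The point $x^\circ$ with all coordinates $1/(4A)$ lies in $\Omega_0$. Write $\|q\|_t=\sup_{\Omega_t}|q|$.

**Lemma 4.**

*(i) A polynomial of degree less than $2K$ that is nonnegative on $\Omega$ and zero on $\Omega_0$ is identically zero.*

*(ii) For every $d$ there is a constant $c_d$ such that all polynomials $q$ of degree at most $d$ and all $t\in(0,1]$ satisfy $\sup_\Omega|q|\le c_d\,t^{-\lfloor d/K\rfloor}\|q\|_t$.*

*Proof.* Use the linear coordinates $(p,m)$. The polynomial

$$F=f\prod_{a\le K}p_a=\sum_{a\le K}\pi_am_a\prod_{b\le K,\,b\ne a}p_b$$

has degree $K$, and no $p_a$ divides it.

Replace the coordinate $m_1$ by $u=f(x)$, and denote the remaining coordinates by $z$. Choose a closed box $B$ with nonempty interior and $u_0\in(0,1]$ such that $B\times[-u_0,u_0]$ corresponds to a subset of $\Omega$. This is possible near $x^\circ$. Substituting

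$$m_1=\frac{p_1}{\pi_1}\Big(u-\sum_{2\le a\le K}\pi_a\frac{m_a}{p_a}\Big)$$

writes a polynomial of degree at most $d$ as $q=\sum_{j\le d}q_j(z)u^j$. Each $q_j$ is a polynomial divided by a monomial in $p$.

Suppose $q_0,\dots,q_{i-1}$ vanish on $B$. Then they vanish identically, and clearing denominators shows that $F^i$ divides $q$ times a monomial in $p$. By unique factorization, $F^i$ divides $q$. Thus

$$q_0=\dots=q_{i-1}=0\text{ on }B\quad\Longrightarrow\quad q=0\ \text{ or }\ \deg q\ge iK.\tag{7}$$

In (i), for each $z\in B$ the function $u\mapsto q$ has an interior minimum of value zero at $u=0$. So $q_0=q_1=0$ on $B$, and (7) applies.

In (ii), the univariate polynomial $u\mapsto q$ is bounded by $\|q\|_t$ on $[-u_0t,u_0t]$. Rescaling this interval gives $\sup_B|q_j|\le c_d't^{-j}\|q\|_t$. By (7), the quantity $\max_{j\le\lfloor d/K\rfloor}\sup_B|q_j|$ is a norm on polynomials of degree at most $d$. This space has finite dimension, so the norm is equivalent to $\sup_\Omega|q|$. ∎

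**Lemma 5.** *There are finitely supported probability measures $\nu_0$ on $\Omega_0$ and $\nu_1$ on $\Omega$ such that $\nu=\nu_1-\nu_0$ annihilates every polynomial of degree less than $2K$, while $\int g\,d\nu\ne0$.*

*Proof.* Let $\mathcal Q$ be the space of these polynomials. Call a finitely supported signed measure on $\Omega$ *admissible* if its negative part is supported on $\Omega_0$. The admissible measures induce a convex cone in the dual space $\mathcal Q^*$. If this cone were proper, separation would give a nonzero $q\in\mathcal Q$ with nonnegative integral against every admissible measure. Such a $q$ is nonnegative on $\Omega$ and zero on $\Omega_0$, contradicting Lemma 4(i). So the cone is all of $\mathcal Q^*$.

The coefficient of $m_1$ in $g$ is $\pi_1|x|/p_1$. Since $A\ge2$, the function $g$ is not a polynomial on $\Omega$. Hence some finitely supported signed measure $\sigma$ annihilates $\mathcal Q$ and has $\int g\,d\sigma=1$.

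Choose an admissible $\sigma'$ that agrees with $-|\sigma|$ on $\mathcal Q$. Both $\sigma'+|\sigma|$ and $\sigma'+|\sigma|+\sigma$ are admissible and annihilate $\mathcal Q$. Their integrals of $g$ differ by one, so at least one integral is nonzero. That measure has total mass zero. Normalize its negative and positive parts to obtain $\nu_0$ and $\nu_1$. ∎

### A.3 From Priors to MDPs

Independent random contexts do not by themselves make $\hat w$ exact. We add one large context, the *reservoir*, that cancels their fluctuations without revealing them.

Put $J=S-4$ and $L=100N$. Let $\mathrm{Poi}_x$ be the law of independent Poisson counts with mean vector $x$.

**Lemma 6.** *There is a constant $\eta\in(0,1/2)$ with the following property. Let $\Pi_0,\Pi_1$ be finitely supported probability measures on $\Omega$, and put $Q_j=\int\mathrm{Poi}_x\,d\Pi_j(x)$. Suppose that*

*(a) $\Pi_0$ is supported on $\Omega_{\delta/H}$;*

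*(b) $\Pi_0$ and $\Pi_1$ have the same mean, and $J\int|x|\,d\Pi_0\le\eta^4L$;*

*(c) $\mathrm{TV}(Q_0^{\otimes J},Q_1^{\otimes J})\le1/10$.*

*Then there are two priors on instances of the shape in Section 6, the first with $\|\varepsilon_{\hat V}\|_\infty\le\delta$ and the second with $\varepsilon_{\hat w}\equiv0$. Their data laws are within total variation $1/2$, for transitions and for $\lceil N\rceil$ trajectories. Their values of $R^\pi$ are separated by at least a constant times*

$$\frac1{\sqrt N}+\frac SN\Big|\int g\,d(\Pi_1-\Pi_0)\Big|.\tag{8}$$

*Consequently $\mathfrak R_\delta$ is at least a constant times (8).*

*Proof.* **The contexts.** Under hypothesis $j$, draw $x_1,\dots,x_J$ independently from $\Pi_j$. Let $\Sigma_1,\Sigma_g,\Sigma_h$ be the sums of $|x_s|,g(x_s),h(x_s)$, and let $\mathbb E_j$ denote expectation under these independent draws. By (b), each sum has absolute mean and variance at most $\eta^4L$. The means of $\Sigma_1$ and $\Sigma_h$ do not depend on $j$.

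Condition on the event that all three sums lie within $\eta\sqrt L$ of their means. Its complement has probability at most $3\eta^2$. Define the constant $G=\mathbb E_1\Sigma_g\pm2\eta\sqrt L$, with the sign chosen so that

$$|G-\mathbb E_0\Sigma_g|=|\mathbb E_1\Sigma_g-\mathbb E_0\Sigma_g|+2\eta\sqrt L.$$

**The reservoir.** Fix an action distribution $\bar\pi\ne\pi$ with all entries above $\kappa$. The vectors $\pi$ and $\bar\pi$ are linearly independent. So there is a linear map $b:\mathbb R^2\to\mathbb R^A$ with $\pi\cdot b(\alpha,\alpha')=\alpha$ and $\bar\pi\cdot b(\alpha,\alpha')=\alpha'$. Put

$$\phi(\Lambda,\alpha,\alpha')_{a,y}=\tfrac12\bar\pi_a\big(\Lambda+y\,b_a(\alpha,\alpha')\big).$$

When this vector is positive, it describes a context with behavior policy $\bar\pi$ and with $(|\phi|,g(\phi),h(\phi))=(\Lambda,\alpha,\alpha')$. Give the reservoir the vector

$$\phi(L-\Sigma_1,\ 0,\ G-\Sigma_h)\quad\text{if }j=0,\qquad \phi(L-\Sigma_1,\ G-\Sigma_g,\ G-\Sigma_h)\quad\text{if }j=1.$$

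Both are within $O(\eta\sqrt L)$ of the fixed vector $\phi^*=\phi(L-\mathbb E_0\Sigma_1,0,G-\mathbb E_0\Sigma_h)$, whose coordinates are $\bar\pi_aL(1+O(\eta))/2$. They are therefore positive for small $\eta$.

The $J+1$ vectors have total mass $L$. Divide them by $L$ to obtain the behavior law of (context, action, outcome). Together with the root and the two outcomes, this defines an MDP with $S$ states.

**The guarantees.** Under both hypotheses, $\mathbb E_{\pi_0}[y]=G/L$.

Under hypothesis 1, $\mathbb E_\pi[y]=G/L$ as well. Hence $w\equiv1=\hat w$ and $R^\pi=\gamma^2G/L$.

Under hypothesis 0, the residual is zero at the root, the reservoir and the outcomes. By (a) it is at most $\delta$ in absolute value elsewhere. The ratio equals $1$ except at the outcomes, where $w(\pm1)=(L\pm\Sigma_g)/(L\pm G)\in[1/2,2]$ for small $\eta$. Here $R^\pi=\gamma^2\Sigma_g/L$. The values under the two hypotheses therefore differ by at least

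$$\frac{\gamma^2}L\Big(J\Big|\int g\,d(\Pi_1-\Pi_0)\Big|+\eta\sqrt L\Big),$$

which is at least a constant times (8).

**The data.** First suppose that we observe a $\mathrm{Poisson}(L)$ number of independent triples (context, action, outcome). This is equivalent to observing independent Poisson counts whose means are the vectors above.

Replacing the reservoir vector by $\phi^*$ costs Kullback–Leibler divergence at most $\sum_i(\phi_i-\phi_i^*)^2/\phi_i^*=O(\eta^2)$, and hence total variation $O(\eta)$. Removing the conditioning then costs at most $3\eta^2$. The resulting laws are $Q_j^{\otimes J}\otimes\mathrm{Poi}_{\phi^*}$. By (c), the original two laws are within $1/5$ for small $\eta$.

These triples simulate the transition data. For each transition, draw a time $k$ with probability $(1-\gamma)\gamma^k$. If $k\le1$, use a fresh triple. If $k\ge2$, generate a self-loop at an outcome with the known mean $G/L$. Actions outside the contexts are uniform, and every initial state is the root. A complete trajectory can likewise be generated from one triple.

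In either case the expected number of triples needed is at most $2N$, so it exceeds $50N$ with probability at most $0.04$. Fewer than $50N$ are available with probability at most $0.04$. The two data laws are thus within $1/5+2(0.08)<1/2$.

Every test between the hypotheses now has average error probability at least $1/4$. Every estimator therefore has worst-case expected error at least one eighth of the separation. ∎

### A.4 Proof of Theorem 1

The upper bound follows from Theorem 2, since the error is also at most $2$.

For the lower bound, write $\sigma^{[\lambda]}$ for the image of a measure $\sigma$ under $x\mapsto\lambda x$. With $\nu_0,\nu_1$ from Lemma 5 and a small constant $c$, take

$$\Pi_j=\rho\,\delta_{x^\circ}+(1-\rho)\,\nu_j^{[\lambda]},\qquad \rho=\frac{\eta^4M}S,\qquad \lambda=c\min\Big\{\frac NS,\Big(\frac{\sqrt M}S\Big)^{1/(2K)}\Big\},$$

where $\delta_{x^\circ}$ is a point mass. Condition (a) of Lemma 6 holds with $\delta=0$. The means agree, and $J(\rho+\lambda)\le(\eta^4+c)N$, so (b) holds for small $c$.

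For (c), use $Q_0\ge\rho\,\mathrm{Poi}_{x^\circ}$ and sum the Poisson series:

$$\chi^2(Q_1\|Q_0)\le\frac1\rho\sum_k\frac{\big(\int\mathrm{Poi}_{\lambda x}(k)\,d\nu(x)\big)^2}{\mathrm{Poi}_{x^\circ}(k)}=\frac1\rho\iint e^{4A\langle\lambda x-x^\circ,\,\lambda x'-x^\circ\rangle}\,d\nu(x)\,d\nu(x').$$

The double integral is a fixed entire function of $\lambda$. Its coefficient of $\lambda^d$ is the integral of a homogeneous polynomial of degree $d$ in $(x,x')$. If $d<4K$, each monomial has degree less than $2K$ in $x$ or in $x'$, so the coefficient vanishes. Hence

$$J\,\chi^2(Q_1\|Q_0)\lesssim S^2\lambda^{4K}/M\le c^{4K}.$$

Kullback–Leibler divergence is at most $\chi^2$ and is additive over products. Pinsker's inequality gives (c) for small $c$.

Finally, $g$ is homogeneous of degree one, so $|\int g\,d(\Pi_1-\Pi_0)|\gtrsim\lambda$. Lemma 6 yields

$$\mathfrak R_0\gtrsim N^{-1/2}+S\lambda/N\gtrsim\min\{1,\psi\}.\qquad\blacksquare$$

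### A.5 Proof of Theorem 3

**Part I.** Here $M=N$, and $\psi\asymp(S/N)^{1-1/(2K)}N^{-1/(4K)}$. The upper bound follows from Theorem 2. Since $\mathfrak R_\delta\ge\mathfrak R_0$, it remains to prove for $\delta>0$ that

$$\mathfrak R_\delta\gtrsim\min\big\{1,\ N^{-\iota}(S/N)^{1-1/(2K)}\delta^{1/K}\big\}.\tag{9}$$

We use contexts with small nonzero residuals to match more moments. Fix an integer $D\ge\max(2K,2/\iota)$. With a small constant $c$, put

$$t=\frac\delta H,\qquad \tau=(100L)^{-1/D},\qquad \beta=c\min\Big\{\Big(\frac{Nt^2}S\Big)^{1/(2K)},\ \frac N{\tau S}\Big\}.$$

In particular $\beta^K\le ct$.

Let $q$ have degree at most $D$, with homogeneous components $q^{(d)}$. For $x\in\Omega_t$, the polynomial $\alpha\mapsto q(\alpha x)$ is bounded by $\|q\|_t$ on $(0,1]$. Hence $\|q^{(d)}\|_t\lesssim\|q\|_t$. Lemmas 5 and 4(ii) give

$$\Big|\int q\,d\nu^{[\beta]}\Big|\le2\sum_{d=2K}^D\beta^d\sup_\Omega|q^{(d)}|\lesssim\sum_{d=2K}^D\Big(\frac{\beta^K}t\Big)^{\lfloor d/K\rfloor}\|q\|_t\lesssim\frac{\beta^{2K}}{t^2}\|q\|_t.$$

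The unit ball dual to $\|\cdot\|_t$ is the closure of the symmetric convex hull of evaluations at points of $\Omega_t$. That hull has the origin in its interior, so its closure lies in twice the hull. There is therefore a finitely supported signed measure $\nu'$ on $\Omega_t$ that matches $\nu^{[\beta]}$ through degree $D$ and has total absolute mass $\lesssim\beta^{2K}/t^2$.

Its signed mass is zero, so $\nu'=\omega(\nu_0'-\nu_1')$ for probability measures $\nu_j'$ on $\Omega_t$, with

$$\omega\lesssim\beta^{2K}/t^2\le c^{2K}N/S.$$

Define

$$\Pi_j=\frac{(\nu_j^{[\beta]}+\omega\nu_j')^{[\tau]}}{1+\omega}.$$

These measures match through degree $D$, and $\Pi_0$ is supported on $\Omega_t$. Also $J\tau(\beta+\omega)\lesssim cN$. Conditions (a) and (b) of Lemma 6 hold for small $c$.

For (c), expand $\mathrm{Poi}_x(k)=e^{-|x|}x^k/k!$ in powers of $x$. The terms of degree at most $D$ cancel between $\Pi_0$ and $\Pi_1$. The absolute values of the terms of degree $d$, summed over $k$, equal $(2|x|)^d/d!$. Since $|x|\le\tau$ on both supports,

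$$J\,\mathrm{TV}(Q_0,Q_1)\le e^2\tau^DJ\int|x|\,d\Pi_0\le e^2\tau^DL<1/10.$$

This gives (c).

It remains to bound the separation. We have $|\int g\,d\nu'|\le2\omega t\lesssim\beta^{2K}/t\le c\beta$, whereas $\int g\,d\nu^{[\beta]}=\beta\int g\,d\nu$. For small $c$, it follows that $|\int g\,d(\Pi_1-\Pi_0)|\gtrsim\tau\beta$. Lemma 6 gives separation and risk at least a constant times

$$\frac{S\tau\beta}N\asymp\min\big\{1,\ N^{-1/D}(S/N)^{1-1/(2K)}\delta^{1/K}\big\}.\tag{10}$$

This proves (9).

**Part II.** Run the construction of Part I with tolerance $1$. If $N\le S^{1-\iota}$, then

$$(S/N)^{1-1/(2K)}\ge S^{\iota/2}\ge N^{1/D},$$

so the separation (10) is at least a constant.

Put $\xi=\min(\epsilon,\delta)/(4H)$, and multiply every $m_a$ by $\xi$, including at the reservoir. The new data are obtained from the old by flipping the outcome in each observation independently with probability $(1-\xi)/2$. The two data laws therefore remain within total variation $1/2$, while every value of $R^\pi$ is multiplied by $\xi$.

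Under both hypotheses we now have

$$\|\varepsilon_{\hat V}\|_\infty\le H\xi\le\delta,\qquad \|\varepsilon_{\hat w}\|_\infty\le\frac{2\xi}{1-\xi}\le\min\{\epsilon,1/2\}.$$

These are valid instances satisfying both error bounds, and their values are separated by a constant times $\xi$. The testing argument at the end of Lemma 6 gives risk $\gtrsim\min\{\epsilon,\delta\}$. ∎
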